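# Low-rank ego-networks force mixed membership: a higher-order trickle-down theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed membership structure is usually assumed. We derive it from a condition on ego-networks alone. Weight each edge by its number of triangles, and suppose that the $(K+1)$-th leading eigenvalue of the regularized Laplacian of every ego-network has magnitude at most $b$. No eigengap is required. If $b\le cK^{-1-\zeta}$, all but a fraction $\delta$ of the triangle weight splits into communities of conductance at least $\zeta/200$, with each node in at most $CK^{3+2\zeta}$ of them. Here $\zeta,\delta\in(0,1)$, and $c,C$ depend on nothing else. If $b$ is at most a sufficiently high power of $\delta/(2K)$, the retained network is spectrally close to a degree-corrected mixed membership matrix with sparse memberships. Polynomial decay in $K$ is necessary when triangles may be weighted: $b=K^{-1/9}$ does not suffice for large $K$. If the unregularized eigenvalues above $b$ are all close to one, the threshold becomes $b=1/2$, whatever their number. These are existence results.

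## 1 Introduction

Consider an undirected network with adjacency matrix $A$. The *ego-network* of a node is the subgraph induced on its neighbors. A social network may have a huge number of communities, while each ego-network shows only a few circles [13].

Qing and Wang [15] fitted the degree-corrected mixed membership (DCMM) model [6] to 320 ego-networks, with two or three circles on average. Following [7], they call a network with $K$ communities *weak signal* if $|\lambda_{K+1}/\lambda_K|\ge0.9$, and *strong signal* otherwise. About a third of their ego-networks are weak signal. This leads to a question about the network from which the ego-networks are taken.

> Suppose every ego-network has at most $K$ large eigenvalues, possibly with no gap after the $K$-th. Must the whole network consist of well-connected overlapping communities, with each node in only a few of them?

Methods such as ego-splitting [3] rely on a principle of this kind. For $K=1$ it is Oppenheim's trickle-down theorem [14], which descends from work of Garland and Żuk [19]. If every ego-network has second eigenvalue at most $b<1/2$, then every component of the triangle-weighted network has second eigenvalue at most $b/(1-b)$. This bound is tight [12], but it allows only one circle per node.

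Three other lines of work are related.

- Higher-order Cheeger inequalities [10], now known in sharp form [11], find clusters from the spectrum of a single graph. They do not relate the clusters of different ego-networks.
- Every graph can be cut into expanders [8], but their conductance deteriorates with the number of nodes.
- Gupta, Roughgarden and Seshadhri [4] showed that a triangle-dense graph has a constant fraction of its triangles in disjoint dense clusters. Their hypothesis is a density condition, whereas our ego-networks may be arbitrarily sparse.

We know of no earlier trickle-down theorem that assumes only a bound on $\lambda_{K+1}$. We prove the following for triangle-weighted networks, with constants independent of the number of nodes.

- The answer is yes, after discarding a small fraction of the weight, when $|\lambda_{K+1}|\le cK^{-1-\zeta}$ (Theorem 4.4).
- Under a stronger polynomial bound, the retained network is approximately a DCMM matrix (Theorem 4.7).
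- For networks with weighted triangles and large $K$, the answer is no under the bound $|\lambda_{K+1}|\le K^{-1/9}$ (Theorem 5.3).
- If the large eigenvalues are close to one, any $b<1/2$ suffices, and no node has more communities than circles (Theorem 4.8).

Section 2 fixes the setting and Section 3 describes the construction. Section 4 states the positive results and Section 5 gives the counterexamples. Section 6 concludes. Proofs are in the Appendix.

## 2 Settings and Model

We write $\|\cdot\|$ for the spectral norm of a matrix and $X'$ for the transpose. Leading eigenvalues are ordered by magnitude.

A *weighted network* on a finite set $V$ is a symmetric function $t:V^3\to[0,\infty)$ of total mass one. Triples with repeated nodes are allowed. An ordinary network corresponds to $t(u,v,w)\propto A_{uv}A_{vw}A_{uw}$. Put
$$W(u,v)=\sum_wt(u,v,w),\qquad \mu(u)=\sum_vW(u,v),\qquad D=\mathrm{diag}(\mu),$$
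and drop the nodes with $\mu(u)=0$. An edge in no triangle appears in no ego-network, so our conclusions concern $W$.

The ego-network of $u$ has node set $V_u=\{v:W(u,v)>0\}$ and adjacency matrix $A_u(v,w)=t(u,v,w)$. Choose any regularizer $\tau_u$ between $0$ and the average degree $\mu(u)/|V_u|$, and set
$$m_u(v)=W(u,v)+\tau_u,\qquad L_u=\mathrm{diag}(m_u)^{-1/2}A_u\,\mathrm{diag}(m_u)^{-1/2}.$$
Then $\|L_u\|\le1$ and $\sum_vm_u(v)\le2\mu(u)$. Let $\lambda_k(u)$ be the $k$-th leading eigenvalue of $L_u$, taken to be zero for $k>|V_u|$. Our basic assumption is
$$|\lambda_{K+1}(u)|\le b\qquad\text{for all }u\in V.\tag{2.1}$$

A *community* is a nonzero symmetric function $t_c:V^3\to[0,\infty)$. Let $w_c$ be its total mass, and define $W_c,\mu_c$ from $t_c$ as above. Node $u$ *belongs* to it if $\mu_c(u)>0$. It has *conductance at least* $\phi$ if
$$W_c(Z,V\setminus Z)\ge\phi\min\{\mu_c(Z),\mu_c(V\setminus Z)\}\qquad\text{for all }Z\subseteq V.$$

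**Definition 2.1.** A *$(\phi,M,\delta)$-decomposition* is a finite family of communities such that $\sum_ct_c\le t$, $\sum_cw_c\ge1-\delta$, each community has conductance at least $\phi$, and each node belongs to at most $M$ communities.

Without the bound $M$, every triangle could be its own community. The aim is to make all three parameters independent of $|V|$.

For a community, let $\mathrm{in}(Z)$ be the mass of triples inside $Z$, and $\mathrm{cr}(Z)$ the mass of triples meeting both $Z$ and $V\setminus Z$. Then $W_c(Z,V\setminus Z)=\mathrm{cr}(Z)/3$ and $\mu_c(Z)\le\mathrm{in}(Z)+\frac23\mathrm{cr}(Z)$. Hence, for $0<\psi\le1$,
$$\mathrm{cr}(Z)\ge\psi\min\{\mathrm{in}(Z),\mathrm{in}(V\setminus Z)\}\ \text{ for all }Z\quad\Longrightarrow\quad\text{conductance}\ge\psi/5.\tag{2.2}$$

## 3 Methodology

The inputs are $t,K,\delta$ and an integer $M$. Put
$$\delta_0=\delta/100,\qquad\Lambda=K/\delta_0^3,\qquad b_0=b/\delta_0.$$
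We maintain a measure $\nu\le t$ on ordered triples, starting from $\nu=t$. It need not stay symmetric. Write $\nu_{ij}$ for its marginal on positions $i\ne j$.

• **Cleaning step.**

1. Let $\ell_u(v)$ be the squared norm of row $v$ in the matrix of the $K$ leading unit eigenvectors of $L_u$ (all of them if $|V_u|<K$). Delete every triple that contains, in two of its positions, a pair $(u,v)$ with $\ell_u(v)>Km_u(v)/(\delta_0\mu(u))$.
2. Apply two rules until neither applies. If $0<\nu_{ij}(u,v)<\delta_0m_u(v)$, delete the triples counted by $\nu_{ij}(u,v)$. If a node already belongs to $M$ communities, delete the triples containing it.

• **Community hunting step.**

3. Stop if $\nu$ has mass less than $\delta/2$. Otherwise select a box $S_1\times S_2\times S_3$, move the part of $\nu$ in this box to a new community, and return to 2.

• **Membership step.**

4. Symmetrize each community over the six orderings. The membership of $u$ in $c$ is $\mu_c(u)/\sum_{c'}\mu_{c'}(u)$.

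We make two remarks.

- The box is chosen by maximizing a density, a familiar way to find expanders and regular pairs [5]. In a sparse network the unrestricted maximizer may be a single triangle. We therefore maximize only over sets that keep a prescribed share of their nodes' weight. The main point of the proof is that (2.1) prevents this constraint from binding.
- The maximization is exhaustive, and no bound on running time is claimed.

## 4 Main results

Place sets $S,T$ in two different positions and a node $u$ in the third. Write $\nu(S,T)$, $\nu(S,u)$, $\nu(S,T,u)$ for the masses of the corresponding events, and put
$$e_u=\frac{\nu(S,T,u)}{\mu(u)},\qquad\alpha_u=\frac{\nu(S,u)}{\mu(u)},\qquad\beta_u=\frac{\nu(T,u)}{\mu(u)}.$$
These numbers lie in $[0,1]$. Lemmas 4.1–4.3 and 4.5 assume (2.1), and concern $\nu$ at a moment when a box is to be selected.

**Lemma 4.1.** *For all such $S,T,u$,*
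$$e_u\le\Lambda\alpha_u\beta_u+b_0\sqrt{\alpha_u\beta_u}.\tag{4.1}$$
*Suppose every selected box has positive mass, at least $x\max_i\mu(S_i)$, and $M=\lceil1/(x\delta_0)\rceil$. Then the procedure stops, each node belongs to at most $M$ communities, and $\sum_cw_c\ge1-\delta$.*

**Lemma 4.2.** *For every $x>0$,*
$$\sum_u\mu(u)\min\{e_u,x\}\le\max\{2b_0,\sqrt{2\Lambda x}\}\sqrt{\mu(S)\mu(T)}.$$

The next lemma finds one community.

**Lemma 4.3.** *For $\zeta\in(0,1)$ there is $c_\zeta\in(0,1)$ with the following property. Put $r=c_\zeta\Lambda^{-1-\zeta}$ and $x=r^2/(2\Lambda)$. If $b_0\le r/2$, some box has positive mass, at least $x\max_i\mu(S_i)$, and yields a community of conductance at least $\zeta/200$.*

Combining Lemmas 4.1 and 4.3 gives the main theorem.

**Theorem 4.4.** *For $\zeta,\delta\in(0,1)$ there are $c,C>0$, depending only on $\zeta$ and $\delta$, such that the following holds for every $K\ge1$. A weighted network satisfying (2.1) with $b\le cK^{-1-\zeta}$ has a $(\zeta/200,\ CK^{3+2\zeta},\ \delta)$-decomposition.*

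For smaller $b$, the three positions in each community can be made nearly pairwise independent.

**Lemma 4.5.** *Let $\sigma\in(0,1)$ and $\rho=(544\Lambda)^{-5/\sigma}$. If $b_0\le(\sigma\rho)^3/4$, there is a box of mass $w\ge\rho\max_i\mu(S_i)>0$ such that*
$$\frac{\nu(Z_1\times Z_2\times Z_3)}w\le\prod_{i=1}^3\frac{\mu(Z_i)}{\mu(S_i)}+\sigma\qquad\text{for all }Z_i\subseteq S_i.\tag{4.2}$$

**Lemma 4.6.** *Let $\varepsilon\in(0,1)$, and suppose (4.2) holds with $\sigma=(\varepsilon/250)^2$. Then some sub-box has mass at least $w/2$, and a triple $(X_1,X_2,X_3)$ drawn from $\nu$ conditioned on it satisfies*
$$|\mathrm{Cov}(f(X_i),g(X_j))|\le\varepsilon\sqrt{\mathbb Ef(X_i)^2\ \mathbb Eg(X_j)^2}\qquad\text{for all }f,g\text{ and }i\ne j.$$

**Theorem 4.7.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon,\delta\in(0,1)$ and $M=(2K/\delta)^{C/\varepsilon^2}$, and assume (2.1) with $b\le1/M$. Then there is a $((1-\varepsilon)/2,M,\delta)$-decomposition with*
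$$\Big\|D^{-1/2}\Big(\sum_cW_c-\Theta\Pi P\Pi'\Theta\Big)D^{-1/2}\Big\|\le\varepsilon.$$
*Here $\Theta$ is diagonal and nonnegative. Each row of $\Pi$ is a probability vector with at most $3M$ nonzero entries. The matrix $P$ is symmetric, nonnegative and block diagonal with $3\times3$ blocks.*

The expression $\Theta\Pi P\Pi'\Theta$ is the form of the DCMM expectation matrix. The small blocks of $P$ exclude the trivial representation $\Pi=I$. We do not claim the pure nodes or the irreducibility that are assumed when this model is estimated.

When the circles are well separated, the dependence on $K$ disappears. The gap required below is more demanding than the strong signal condition of [15].

**Theorem 4.8.** *Let all $\tau_u=0$, and let $0\le b<1/2$, $\kappa=1-2b$ and $\varepsilon\ge0$. Suppose that for every $u$, each eigenvalue of $L_u$ greater than $b$ is at least $1-\varepsilon$. Let $K_u$ be the number of these eigenvalues. Then there are communities of conductance at least $\kappa/5000$ with $\sum_ct_c\le t$ and*
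$$\sum_cw_c\ge1-C\sqrt{\varepsilon/\kappa^3},$$
*where $C$ is absolute. Each edge lies in at most one community, and each node $u$ belongs to at most $K_u$.*

**Remark 4.9.** The proof of Theorem 4.8 combines a perturbed form of the Garland–Żuk inequality with Kun's method of extracting expanders [9].

## 5 Artificial networks without a decomposition

The examples consist of many binary attributes attached to a tree-like base. Each attribute changes slowly near one base point and quickly far from it. The design is inspired by the relative expanders of Arzhantseva and Tessera [2]. Fix integers $N\ge0$ and $R,m\ge1$.

**The base.** We use the homology cover of [1]. Let $B$ be a finite connected $10$-regular graph of girth greater than $2R+4$, with a root $o$. Let $Y$ be the set of $y\in\mathbb F_2^{E(B)}$ whose boundary modulo two is $o+v(y)$ for some vertex $v(y)$. Join $y$ to $y+e$ for each edge $e$ at $v(y)$.

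Then $Y$ covers $B$, so it is $10$-regular and has girth greater than $2R+4$. If $y,z$ have Hamming distance at most $R$, then $y+z$ is a forest with at most two vertices of odd degree. It is therefore a path or empty, and the graph distance equals the Hamming distance.

For $y,z\in Y^N$ put $h_z(y)=\sum_i\mathrm{dist}_Y(y_i,z_i)$, and
$$s_z(y)=\big(1+(3/2)^{h_z(y)-R}\big)^{-1/2}\ \text{ if }h_z(y)\le R,\qquad s_z(y)=0\ \text{ otherwise}.$$

**The network.** A node is a pair $(y,\xi)$ with $y\in Y^N$ and $\xi\in\{\pm1\}^{Y^N\times[m]}$. Choose edges $e_1,\dots,e_N$ of $Y$ and an array $\xi^0$, uniformly and independently. Given these, draw three nodes independently, as follows. Take each $y_i$ to be a uniform endpoint of $e_i$. Then multiply each $\xi^0(z,j)$ by an independent sign of mean $s_z(y)$ to obtain $\xi(z,j)$. Let $t$ be the law of the triple, and take all $\tau_u=0$.

**Lemma 5.1.** *Each $L_u$ is orthogonally equivalent to a direct sum of two matrices. The nonzero eigenvalues of the first are $2^{-j}$, with multiplicity $\binom Nj9^j$, for $0\le j\le N$. The second has norm at most $0.95^N$. If $N=0$, its norm is less than $1/2$.*

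**Lemma 5.2.** *Fix $N,M$, $\phi\in(0,1)$ and $\delta<1$. If $R$ is large enough, and then $m$ is large enough, the network has no $(\phi,M,\delta)$-decomposition.*

**Theorem 5.3.** *For each of the following conditions, and all $\phi\in(0,1)$, $M<\infty$ and $\delta<1$, some weighted network satisfies the condition at every node and has no $(\phi,M,\delta)$-decomposition.*

1. *$|\lambda_{K+1}(u)|\le K^{-1/9}$, for any given $K$ above an absolute constant.*
2. *$|\lambda_2(u)|<1/2$.*
3. *$\lambda_{253}(u)=1/2$ and $\lambda_{254}(u)=1/4$.*

By part 1, the polynomial decay in Theorem 4.4 is necessary. By part 2, the threshold $1/2$ in Theorem 4.8 is sharp. By part 3, the strong signal ratio of [15] does not suffice, even together with $b=1/4$.

## 6 Discussion

A bound on the $(K+1)$-th eigenvalue of every ego-network forces a sparse mixed membership structure on the whole triangle-weighted network. With well-separated circles the critical bound is $1/2$. Without separation it decays polynomially in $K$, with an exponent between $1/9$ and $1$.

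We have not determined this exponent, nor the best bound on the number of communities per node. The positive results cover ordinary networks, but the counterexamples use weighted triangles, and we do not know whether they can be made unweighted. Our constants are too large for the data in [15]. An efficient version of the community hunting step also remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 4.1

Let $S^*=\{v\in S:\nu(v,u)>0\}$, in the given positions, and define $T^*$ likewise. Cleaning gives
$$m_u(S^*)\le\alpha_u\mu(u)/\delta_0,\qquad m_u(T^*)\le\beta_u\mu(u)/\delta_0,$$
and $\ell_u(v)\le Km_u(v)/(\delta_0\mu(u))$ on both sets.

The leading rank-$K$ part of $L_u$ has entries bounded in magnitude by $\sqrt{\ell_u(v)\ell_u(w)}$, and the remainder has norm at most $b$. Therefore
$$\nu(S,T,u)\le A_u(S^*,T^*)\le\frac{K\,m_u(S^*)m_u(T^*)}{\delta_0\mu(u)}+b\sqrt{m_u(S^*)m_u(T^*)}.$$
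This gives (4.1).

Each round shrinks the finite support of $\nu$, so the procedure stops. Step 2 enforces the bound $M$. It remains to bound the deleted mass.

- Since $\sum_v\ell_u(v)\le K$, the pairs rejected at $u$ in step 1 have weight at most $\delta_0\mu(u)$. There are six ordered pairs of positions, so step 1 deletes at most $6\delta_0$.
- The first rule of step 2 applies at most once to each $(i,j,u,v)$. It deletes at most $6\delta_0\sum_{u,v}m_u(v)\le12\delta_0$.
- The nodes of community $c$ have $\mu$-measure at most $3w_c/x$. So the nodes that reach $M$ communities have measure at most $3/(xM)\le3\delta_0$, and the second rule deletes at most $9\delta_0$.

The total loss is at most $27\delta_0+\delta/2<\delta$. ∎

### A.2 Proof of Lemma 4.2

By (4.1), either $e_u\le2b_0\sqrt{\alpha_u\beta_u}$ or $e_u\le2\Lambda\alpha_u\beta_u$. In the second case
$$\min\{e_u,x\}\le\sqrt{xe_u}\le\sqrt{2\Lambda x\,\alpha_u\beta_u}.$$
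Sum over $u$ and apply Cauchy–Schwarz, using $\sum_u\mu(u)\alpha_u\le\mu(S)$ and $\sum_u\mu(u)\beta_u\le\mu(T)$. ∎

### A.3 Proof of Lemma 4.3 and Theorem 4.4

Put $\gamma=\zeta/20$. For sets $S,T$ in any two distinct positions, define
$$F(S,T)=\max_U\{\nu(S,T,U)-x\mu(U)\}=\sum_u\mu(u)(e_u-x)_+.$$
Lemma 4.2 gives
$$\nu(S,T)-r\sqrt{\mu(S)\mu(T)}\le F(S,T)\le\nu(S,T).\tag{A.1}$$

For nonempty sets let $Q(S,T)=F(S,T)/\sqrt{\mu(S)\mu(T)}$, and call the pair *admissible* if $Q(S,T)\ge r$. The pair $(V,V)$ is admissible, because $\delta/2\ge2r$. Over all positions and admissible pairs, maximize
$$Q(S,T)\,(\mu(S)\mu(T))^{-\gamma}.$$
Write $F,Q$ for the values at a maximizer, and put $s=\mu(S)$, $s'=\mu(T)$. Since $F\le\min\{s,s'\}$,
$$Q\le1,\qquad Q^2\le s/s'\le Q^{-2},\qquad F\ge Q^2\max\{s,s'\}.\tag{A.2}$$

**Step 1: $Q\ge2r$.** We compare $(S,T)$ with a pair in which one set is replaced by the popular neighbors of the other. This move is in the spirit of the Balog–Szemerédi–Gowers argument [18].

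Summing (4.1) and using $b_0\le Q/2$ gives, in $L^2(\mu)$,
$$\|\alpha\|_2\|\beta\|_2\ge Q\sqrt{ss'}/(2\Lambda).$$
After exchanging $S$ and $T$ if necessary, $y=\|\alpha\|_2/\sqrt s$ satisfies $Q/(2\Lambda)\le y^2\le1$.

We have $y^2s=\int_0^12a\,\mu\{\alpha\ge a\}\,da$ and $\mu\{\alpha\ge a\}\le s/a$. The range $a<y^2/4$ thus contributes at most $y^2s/2$. So for some $a\ge y^2/4$, the set $T_1=\{\alpha\ge a\}$ in the third position satisfies
$$a^2\mu(T_1)\ge\frac{y^2s}{4\log(4/y^2)}\ge c_1^2y^{2+2\gamma}s,\qquad\mu(T_1)\le\frac{4s}{y^2},$$
where $c_1>0$ depends only on $\gamma$. Since $\nu(S,T_1)\ge a\mu(T_1)$, (A.1) yields $Q(S,T_1)\ge c_1y^{1+\gamma}-r$.

Suppose $c_1y^{1+\gamma}\ge2r$. Then $(S,T_1)$ is admissible, so maximality and (A.2) give
$$\tfrac12c_1y^{1+\gamma}\le Q\,(\mu(T_1)/s')^\gamma\le4^\gamma y^{-2\gamma}Q^{1-2\gamma}.$$
Hence $c_1y^{1+3\gamma}\le4Q^{1-2\gamma}$. This last inequality also holds when $c_1y^{1+\gamma}<2r$, because $r\le Q\le1$ and $y\le1$.

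Substituting $y^2\ge Q/(2\Lambda)$ gives $Q^{1-7\gamma}\ge c_2\Lambda^{-1-3\gamma}$. As $(1+3\gamma)/(1-7\gamma)\le1+\zeta$, we get $Q\ge c_3\Lambda^{-1-\zeta}$. The constants $c_2,c_3>0$ depend only on $\zeta$, and not on $c_\zeta$. Choosing $c_\zeta=\min\{c_3,1\}/2$ proves $Q\ge2r$.

**Step 2: the box.** Let $U=\{u:e_u>x\}$, so that $\nu(S,T,U)=F+x\mu(U)$. By (A.2) and $Q^2\ge x$, the box formed by $S,T,U$ has the required mass.

Suppose subsets of $S$ and $T$ carry fractions $a_1$ and $a_2$ of their measures. If they form an admissible pair, their $F$-value is at most $F(a_1a_2)^{1/2+\gamma}$. Otherwise it is at most $\frac12F\sqrt{a_1a_2}$, by Step 1.

Now take $Z\subseteq V$, and let $a$ be the average of the two fractions for $S\cap Z$ and $T\cap Z$. Replacing $Z$ by its complement, we may assume $a\le1/2$. Then
$$F(S\cap Z,T\cap Z)\le4^{-\gamma}aF,\qquad F(S\setminus Z,T\setminus Z)\le(1-a)F.$$
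Splitting the box along $Z$ gives
$$F=\mathrm{cr}(Z)+[\mathrm{in}(Z)-x\mu(U\cap Z)]+[\mathrm{in}(V\setminus Z)-x\mu(U\setminus Z)].$$
Each bracket is at most the corresponding $F$-value. Thus $\mathrm{cr}(Z)\ge(1-4^{-\gamma})aF\ge\gamma aF$.

By (A.1), $\mathrm{in}(Z)\le aF+ra\sqrt{ss'}\le2aF$. So (2.2) applies with $\psi=\gamma/2$, and the conductance is at least $\zeta/200$. This proves the lemma.

For Theorem 4.4, the condition $b_0\le r/2$ reads $b\le c(\zeta,\delta)K^{-1-\zeta}$. Lemma 4.1 applies with $M=\lceil1/(x\delta_0)\rceil\le C(\zeta,\delta)K^{3+2\zeta}$. ∎

### A.4 Proof of Lemma 4.5

Put $r=\sigma\rho$. For a box of mass $w$ with side measures $s_i=\mu(S_i)>0$, define
$$Q=\frac w{(s_1s_2s_3)^{1/3}},\qquad J=\frac{w^{1+\sigma}}{s_1s_2s_3},\qquad\text{so that }Q^3=Jw^{2-\sigma}.$$
Call the box admissible if $Q\ge r$. The box $V^3$ is admissible. Choose an admissible box maximizing $J$. Since $w\le s_j$ for each $j$, we have $w/s_i\ge r^3$ for each $i$.

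Consider a sub-box whose three side fractions have product $a$. Whether or not it is admissible, its mass is at most
$$w\max\{a^{1/(1+\sigma)},\ (r/Q)a^{1/3}\}\le wa^{1/3}.\tag{A.3}$$
We now bound $w_{ij}=\nu(S_i,S_j)\ge w$ from both sides.

**Upper bound.** Apply Lemma 4.2 to $S_i,S_j$ with $x=w_{ij}^2/(8\Lambda s_is_j)$. Since $b_0\le r^3/4$, its right side equals $w_{ij}/2$. Replace the third side by $U=\{e_u>x\}$. The new box has mass $\tilde w\ge w_{ij}/2\ge w/2$, and $\mu(U)\le\tilde w/x$. Its objective therefore satisfies
$$\tilde J\ge\frac{\tilde w^\sigma x}{s_is_j}\ge\frac{w_{ij}^{2+\sigma}}{16\Lambda s_i^2s_j^2}.$$
If $\tilde J>4J$, then $\tilde Q^3=\tilde J\tilde w^{2-\sigma}\ge Q^3$. The new box would be admissible, contradicting maximality. Hence
$$w_{ij}^{2+\sigma}\le64\Lambda Js_i^2s_j^2.\tag{A.4}$$

**Lower bound.** Define $\alpha,\beta$ from $S_1,S_2$. The nodes of $S_3$ with $\alpha_u>16w_{13}/s_3$ or $\beta_u>16w_{23}/s_3$ have measure at most $s_3/8$. By (A.3), they carry at most half the mass of the box.

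Put $y=\sqrt{w_{13}w_{23}}/s_3$, so that $y\ge r^3\ge b_0$. Summing (4.1) over the other nodes of $S_3$ gives
$$w/2\le s_3(256\Lambda y^2+16b_0y)\le272\Lambda s_3y^2.$$
Thus $w_{13}w_{23}\ge ws_3/(544\Lambda)$.

Multiplying (A.4) for the pairs $13$ and $23$, we obtain
$$\Big(\frac{ws_3}{544\Lambda}\Big)^{2+\sigma}\le(64\Lambda)^2w^{2+2\sigma}s_3^2.$$
So $(s_3/w)^\sigma\le(544\Lambda)^5$, that is, $w\ge\rho s_3$. The same argument applies to the other two sides. In particular $r/Q\le\sigma$. Now (4.2) follows from (A.3) and $a^{1/(1+\sigma)}\le(a+\sigma)/(1+\sigma)$. ∎

### A.5 Proof of Lemma 4.6

We use Grothendieck's factorization theorem [16], as in [17]. It states that for every real matrix $E$ there are probability vectors $p,q$ such that, for all $f,g$,
$$|f'Eg|\le2\|E\|_{\infty\to1}\|f\|_{L^2(p)}\|g\|_{L^2(q)}.$$
Here $\|E\|_{\infty\to1}$ is the maximum of $f'Eg$ over sign vectors.

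Treat the three sides as disjoint. Normalize $\nu$ to a probability measure on the box, and let $m_i$ be $\mu$ normalized on $S_i$. Put $\eta=\sqrt\sigma=\varepsilon/250$.

The matrix $E_{ij}=\nu_{ij}-m_im_j'$ has total sum zero, and its sum over any rectangle is at most $\sigma$. For sign vectors, $f'E_{ij}g$ is twice the sum over two rectangles. Hence $\|E_{ij}\|_{\infty\to1}\le4\sigma$. In particular, the marginals satisfy $\|\nu_i-m_i\|_1\le4\sigma$.

Factor the three matrices $E_{ij}$, $i<j$. Delete $v\in S_i$ if one of the resulting probability vectors exceeds $m_i(v)/\eta$ at $v$, or if $|\nu_i(v)-m_i(v)|>\eta m_i(v)$. The deleted measure, summed over the sides, is at most $6\eta+12\eta=18\eta$. For $f,g$ supported on the remaining nodes,
$$|f'E_{ij}g|\le8\eta\|f\|_{L^2(m_i)}\|g\|_{L^2(m_j)}.\tag{A.5}$$

Next, repeatedly delete any $v\in S_i$ for which the triples containing both $v$ and a deleted node have mass greater than $100\eta\,m_i(v)$. We claim that the total deleted measure $z$ stays at most $24\eta$.

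Suppose this holds before $v$ is deleted. By (4.2), $100\eta\,m_i(v)<24\eta\,m_i(v)+2\sigma$, so $m_i(v)\le\eta$. Thus $z\le25\eta$ afterwards. If $Z_i$ are the deleted sets at that moment, then
$$100\eta(z-18\eta)\le\sum_{i<j}\nu_{ij}(Z_i,Z_j)\le z^2/3+3\sigma\le212\eta^2.$$
This gives $z\le24\eta$ and proves the claim.

Let $\tilde\nu$ be the restriction to the final box. Each surviving node has $\tilde\nu_i(v)\ge(1-101\eta)m_i(v)$. The total mass is therefore at least $(1-101\eta)(1-24\eta)\ge1/2$.

On surviving nodes, $\nu_{ij}-\tilde\nu_{ij}$ is nonnegative. Its row and column sums are at most $100\eta\,m_i$ and $100\eta\,m_j$. By the Schur test and (A.5), the matrix
$$\mathrm{diag}(\tilde\nu_i)^{-1/2}\,\tilde\nu_{ij}\,\mathrm{diag}(\tilde\nu_j)^{-1/2}$$
is within $108\eta/(1-101\eta)\le\varepsilon$ of a rank-one matrix. Its second singular value, which is the maximal correlation of $X_i$ and $X_j$, is thus at most $\varepsilon$. ∎

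### A.6 Proof of Theorem 4.7

Select the boxes by Lemmas 4.5 and 4.6, and apply Lemma 4.1 with $x=\rho/2$. Recall that $\Lambda=10^6K/\delta^3$ and $\sigma=(\varepsilon/250)^2$. For a large absolute $C$, both $\lceil2/(\rho\delta_0)\rceil$ and $4/(\delta_0\sigma^3\rho^3)$ are at most $M$. So the lemmas apply, and give the bounds on overlap and loss.

Let $x_{c1},x_{c2},x_{c3}$ be the marginal probability vectors of community $c$ before symmetrization. Then $\mu_c=\frac{w_c}3\sum_ix_{ci}$. Put $\Omega_c=\frac{w_c}6\sum_{i\ne j}x_{ci}x_{cj}'$. By Lemma 4.6,
$$|f'(W_c-\Omega_c)f|\le\frac{\varepsilon w_c}6\sum_{i\ne j}\|f\|_{L^2(x_{ci})}\|f\|_{L^2(x_{cj})}\le\varepsilon\sum_u\mu_c(u)f(u)^2.\tag{A.6}$$
The matrix $\Omega_c$ has at most one positive eigenvalue. So the normalized $W_c$ has second largest eigenvalue at most $\varepsilon$, and conductance at least $(1-\varepsilon)/2$.

Summing (A.6) over $c$ gives the norm bound with $\sum_c\Omega_c$. This sum equals $\Theta\Pi P\Pi'\Theta$ for
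$$\Theta(u,u)=\sum_c\mu_c(u),\qquad\Pi(u,(c,i))=\frac{w_cx_{ci}(u)}{3\Theta(u,u)},\qquad P((c,i),(c,j))=\frac3{2w_c}\quad(i\ne j),$$
with all other entries of $P$ zero. When $\Theta(u,u)=0$, take any coordinate vector as the row of $\Pi$. ∎

### A.7 Proof of Theorem 4.8

Let $(X_1,X_2,X_3)$ have law $t$, and let $p$ be the law of the unordered edge $X_1X_2$. Define a reversible walk $H$ on edges by
$$\langle f,Hg\rangle_p=\mathbb Ef(X_1X_2)g(X_1X_3).$$

**Step 1: each eigenvalue $x$ of $I-H$ satisfies $x\le3\varepsilon/\kappa$ or $x\ge\kappa/4$.**

On $L^2(t)$, let $Q_i$ be the identity minus the conditional expectation given the coordinates other than $i$. Put $\Delta=Q_1+Q_2+Q_3$. Since the $Q_i$ are projections,
$$\sum_{i<j}(Q_i+Q_j)^2=\Delta^2+\Delta.$$

Fix $X_1=u$, and consider functions symmetric in $X_2,X_3$. If $g$ is an eigenfunction of the walk on the ego-network with eigenvalue $\lambda$, then $Q_2+Q_3$ multiplies $g(X_2)+g(X_3)$ by $1-\lambda$. It multiplies symmetric functions orthogonal to all of these by $2$. Its spectrum on symmetric functions therefore lies in $[0,\varepsilon]\cup[1-b,2]$, where $y^2\ge(1-b)y-\varepsilon$. Summing over the three pairs gives, for fully symmetric $G$,
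$$\|\Delta G\|_2^2\ge\kappa\langle G,\Delta G\rangle-3\varepsilon\|G\|_2^2.$$

Let $(I-H)f=xf$ with $f\ne0$ and $x<\kappa/4$. Put $G=f(X_1X_2)+f(X_1X_3)+f(X_2X_3)$. Then $\mathbb E[G\mid X_1,X_2]=(3-2x)f(X_1X_2)$, so $G\ne0$ and $\Delta G=2xG$. Hence $2x(\kappa-2x)\le3\varepsilon$, which gives $x\le3\varepsilon/\kappa$.

**Step 2: classes of edges.** For an edge set $F$ put $\partial F=\langle1_F,(I-H)1_F\rangle_p$. The triples with edges both in and outside $F$ have mass $3\partial F$. Set $\phi=\kappa/1000$ and $a=8\sqrt{\varepsilon/\kappa}$.

Suppose $\partial F\le\phi p(F)$. Let $f$ be the projection of $1_F$ on the eigenvalues of $I-H$ below $\kappa/4$. Then $\|f-1_F\|_2^2\le0.004\,p(F)$. So for $s\in[1/3,2/3]$, the set $\{f>s\}$ differs from $F$ by at most $p(F)/20$. By Cauchy–Schwarz and Step 1,
$$\int_{1/3}^{2/3}2s\,\partial\{f>s\}\,ds\le\sqrt{2\langle f,(I-H)f\rangle_p}\,\|f\|_2\le\sqrt{6\varepsilon/\kappa}\;p(F).$$
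One of these level sets, $F^*$, therefore has $\partial F^*\le a\,p(F)$.

Start with all edges unassigned. While some nonempty unassigned set $F$ has $\partial F\le\phi p(F)$, choose one of least mass, and make the unassigned part of $F^*$ a new class $E_c$. Then $0.95\,p(F)\le p(E_c)\le1.05\,p(F)$. By minimality,
$$\partial F_1\ge\phi\,p(F_1)\qquad\text{whenever }F_1\subseteq E_c\text{ and }p(F_1)\le0.9\,p(E_c).\tag{A.7}$$

Regard the edges left unassigned as one more part. A triple with edges in different parts is cut by the set $F^*$ of its earliest class. Such triples have total mass at most $3a/0.95\le4a$. By the stopping rule, the unassigned part then has mass at most $2a/\phi$.

**Step 3: circles.** Call $u$ *good* for $c$ if $Z=\{v:uv\in E_c\}$ is nonempty and
$$A_u(Z,V_u\setminus Z)\le A_u(Z,V_u)/5.$$
If $u$ is good for $k$ classes, the indicators of these disjoint sets span a space on which the ego walk has Rayleigh quotient at least $3/5>b$. Hence $k\le K_u$.

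Let $t_c^0$ consist of the triples with all edges in $E_c$ and all nodes good for $c$. Its mass $w_c^0$ is at most $p(E_c)$. Let $d_c$ be the mass of the other triples having an edge in $E_c$. Triples with edges in different parts contribute at most $12a$ to $\sum_cd_c$. Nodes that are not good contribute at most $3\cdot5\cdot4a$. So $\sum_cd_c\le72a$.

**Step 4: pruning.** Discard the classes with $d_c>\phi w_c^0/100$. In each other class, start from $t_c^0$. While some $Z$ satisfies $\mathrm{in}(Z)\le\mathrm{in}(V\setminus Z)$ and $\mathrm{cr}(Z)<\phi\,\mathrm{in}(Z)$, delete all triples meeting $Z$.

Let $I_c$ be the accumulated mass of the deleted triples that lay inside the sets $Z$, and let $F_1$ be the set of their edges. A triple with an edge in $F_1$ has been deleted or is counted in $d_c$. Therefore
$$I_c\le p(F_1)\le(1+\phi)I_c+d_c,\qquad3\partial F_1\le\phi I_c+d_c.$$
Suppose $I_c\le d_c/\phi$ before a deletion. Afterwards $I_c\le0.51w_c^0$, so (A.7) applies and gives $3\phi I_c\le\phi I_c+d_c$. Thus $I_c\le d_c/\phi$ throughout.

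The final communities have conductance at least $\phi/5$, by (2.2). They use disjoint edge classes, and $u$ belongs to at most $K_u$ of them. The total loss is $O(a/\phi)=O(\sqrt{\varepsilon/\kappa^3})$. ∎

### A.8 Proof of Lemma 5.1

Condition on the first node being $u=(y,\xi)$, and call the other two $(y',\xi')$ and $(y'',\xi'')$. Given the base points, the pairs of relative signs $(\xi\xi',\xi\xi'')$ are independent across attributes $(z,j)$.

Write $s,s',s''$ for the three values of $s_z$. The two relative signs have means $ss'$ and $ss''$, and covariance $s's''(1-s^2)$. Their correlation is $g_z(y')g_z(y'')$, where
$$g_z(y')^2=\frac{s'^2(1-s^2)}{1-s^2s'^2}\le1,\qquad g_z\ge0.$$

Expand functions of $(y',\xi')$ in products of standardized relative signs. Then $L_u$ splits into blocks indexed by sets $\mathcal A$ of attributes. Block $\mathcal A$ has entries
$$L^0(y',y'')\prod_{(z,j)\in\mathcal A}g_z(y')g_z(y''),$$
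where $L^0$ is the ego matrix of the base network.

The matrix $L^0$ is a tensor product of $N$ matrices $GG'$. In coordinate $i$, the matrix $G$ has one column for each of the ten edges at $y_i$. That column has entry $1/\sqrt{20}$ at $y_i$ and $1/\sqrt2$ at the other endpoint. So $G'G=\frac1{20}\mathbf 1\mathbf 1'+\frac12I$ has eigenvalue $1$ once and $1/2$ nine times. This describes the block $\mathcal A=\emptyset$.

Now let $(z,j)\in\mathcal A$. We claim that
$$g_z(y')^2\le(3/2)^{h_z(y)-h_z(y')}.$$
If $h_z(y')>R$, then $g_z(y')=0$. If $h_z(y)>R\ge h_z(y')$, the right side exceeds one. Otherwise $g_z(y')^2=a/(a+a'+aa')\le a/a'$, with $a=s^{-2}-1$ and $a'=s'^{-2}-1$. This proves the claim.

The block is zero unless $\mathrm{dist}_Y(y_i,z_i)\le R+1$ for all $i$. In that case the girth bound implies that at most one neighbor of $y_i$ is closer to $z_i$, and the others are farther.

By the claim, the block is entrywise at most $\bigotimes_i\Gamma_iGG'\Gamma_i$. Here $\Gamma_i^2$ is diagonal, with entry $1$ at $y_i$, $3/2$ at a closer neighbor and $2/3$ at a farther one. Up to reordering, $G'\Gamma_i^2G$ is entrywise at most
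$$\tfrac1{20}\mathbf 1\mathbf 1'+\mathrm{diag}(\tfrac34,\tfrac13,\dots,\tfrac13).$$
This matrix maps $(3,1,\dots,1)'$ to a vector at most $0.95$ times as large, so its norm is at most $0.95$. All the matrices involved are nonnegative, so the block has norm at most $0.95^N$.

If $N=0$, the block is the number $(2+a)^{-|\mathcal A|}<1/2$, with $a=(3/2)^{-R}$. ∎

### A.9 Proof of Lemma 5.2

Put $\eta=\phi/100$ and $R_0=\lceil N/(\phi\eta)\rceil$. Choose $R\ge R_0$ so large that $q=(3/2)^{R_0-R}\le\eta/4$. Limits below are taken as $m\to\infty$.

Let $d_z(u,u')$ count the attributes $(z,j)$, $j\le m$, on which two nodes differ. Consider a random edge, given its first node and both base points $y,y'$. These attributes flip independently with probability $(1-s_z(y)s_z(y'))/2$. This probability is at least some $p_0>0$ independent of $m$. It is at most $q/2$ when $h_z(y),h_z(y')\le R_0$.

Call an edge *long* if $d_z>qm$ for some $z$ with $h_z\le R_0$ at both ends. Long edges have total weight $o(1)$. So the communities in which they form a fraction greater than $\eta$ have total mass $o(1)$.

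Take any other community $c$ of conductance at least $\phi$. Let $(U,U')$ be a random edge of $W_c$, and let $U_1,U_2$ be independent copies of $U$. For every set $Z$,
$$\mathbb P(Z\text{ separates }U_1,U_2)\le\phi^{-1}\,\mathbb P(Z\text{ separates }U,U').\tag{A.8}$$

**The community concentrates in the base.** Sum (A.8) over the Hamming coordinates of $Y^N$. The base points of $U_1,U_2$ have mean Hamming distance at most $N/\phi$. By Markov's inequality, for some $z$ the base point of $U$ is within Hamming distance $R_0$ of $z$ with probability at least $1-\eta$. On that event $h_z\le R_0$. It follows that $\mathbb P(d_z(U,U')>qm)\le3\eta$.

**It concentrates in the attributes at $z$.** Include each $j\le m$ in a random set $\mathcal J$ independently with probability $\pi=\eta/(qm)$, and let
$$Z=\Big\{(y,\xi):\prod_{j\in\mathcal J}\xi(z,j)=1\Big\}.$$
Two nodes at $d_z$-distance $d$ are separated with probability $(1-(1-2\pi)^d)/2$. For large $m$ this is at most $\min\{\pi d,1/2\}$, and it is at least $0.4$ when $d\ge1/\pi$.

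Averaging (A.8) over $\mathcal J$ and using $1/\pi\le m/4$ gives
$$\mathbb P(d_z(U_1,U_2)>m/4)\le\frac{3\eta}{0.4\,\phi}=0.075.$$
Choose $u_0$ with $\mathbb P(d_z(U,u_0)>m/4)\le0.075$. Since $(U,U')$ is exchangeable,
$$\mathbb P\big(d_z(U',u_0)\le d_z(U,u_0)\le m/4\big)\ge0.4.\tag{A.9}$$

**Such edges are rare.** In the full network, take a step from any $u$ with $d_z(u,u_0)\le m/4$. Given the new base point, let $p\ge p_0$ be the flip probability. The change in distance from $u_0$ has mean at least $pm/2$ and variance at most $pm$. By Chebyshev's inequality, it is nonpositive with probability at most $4/(p_0m)$.

Since $W_c\le W$, (A.9) gives
$$0.4\,w_c\le\frac{4\,\mu\{u:\mu_c(u)>0\}}{p_0m}.$$
If each node belongs to at most $M$ communities, then $\sum_cw_c\le10M/(p_0m)+o(1)$. This is less than $1-\delta$ for large $m$. ∎

### A.10 Proof of Theorem 5.3

By Lemma 5.2, it suffices to choose $N$.

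For part 1, sum the seventh powers of the eigenvalues of the first matrix in Lemma 5.1. The number of eigenvalues of $L_u$ with magnitude above $0.95^N$ is then at most
$$0.95^{-7N}(1+9\cdot2^{-7})^N\le1.54^N.$$
Every sufficiently large $K$ satisfies $1.54^N\le K\le1.58^N$ for some integer $N$. Since $1.58<0.95^{-9}$, this gives $|\lambda_{K+1}(u)|\le0.95^N\le K^{-1/9}$.

For part 2, take $N=0$. For part 3, take $N=28$, so that $1+9N=253$ and $0.95^N<1/4$. ∎
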